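# A short proof of consistency for the change-plane Cox model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the consistency theorem of Wei & Kosorok (2018) for sieve estimators in the change-plane Cox model. The log partial likelihood is shown to be jointly continuous in the distribution of the data and the risk score. The theorem then follows from compactness and the inequality $\log x\le x-1$. The only law of large numbers used is weak convergence of the empirical distribution. Nothing is differentiated, the baseline hazard is never estimated, and follow-up need not end at a fixed time. Identifiability, which the original proof invokes but the original statement omits, is made explicit and shown to be indispensable.

*Some key words*: Change-plane; Consistency; Identifiability; Partial likelihood; Sieve estimation; Weak convergence.

## 1. INTRODUCTION

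Change-plane models describe subgroups by letting a regression function jump across an unknown hyperplane. The jump makes the likelihood discontinuous, so consistency is usually proved with empirical process theory. In this paper we show that weak convergence is enough, because a hyperplane of probability zero does not affect a weak limit. We work in the following model of Wei & Kosorok (2018).

The covariates are $R=(X,Z,U)\in\mathbb R^p\times\mathbb R^{q_1}\times\mathbb R^{q_2}$. A plane is indexed by $\phi=(\omega,\gamma)\in\mathbb S^p\times[a,b]$, where $\mathbb S^p$ is the unit sphere of $\mathbb R^p$. For $\beta=(\beta_1,\ldots,\beta_4)\in\mathbb R^d$, where $d=2q_1+q_2+1$, define the risk score
$$
\eta_{\beta,\phi}(R)=\beta_1^{\rm T}Z+(\beta_2+\beta_3^{\rm T}Z)\,1(\omega^{\rm T}X\ge\gamma)+\beta_4^{\rm T}U .
$$
True values carry the subscript zero, and $\eta_0=\eta_{\beta_0,\phi_0}$.

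*Assumption* 1. Given $R$, the survival time $T^\circ$ has hazard $e^{\eta_0(R)}\lambda_0(t)$, where $\lambda_0$ is integrable on bounded intervals.

*Assumption* 2. Given $R$, the censoring time $C$ is independent of $T^\circ$.

The data are $n$ independent copies of $W=(R,T,\delta)$, where $T=\min(T^\circ,C)<\infty$ and $\delta=1(T^\circ\le C)$. We write $P$ for the law of $W$ and $\mathbb P_n$ for the empirical distribution.

Wei & Kosorok (2018) prove consistency by checking five conditions of an argmax theorem. This requires continuity of the profiled regression coefficient, two Gateaux derivatives in the baseline hazard, Donsker preservation results, and a uniform convergence argument adapted from the change-point analysis of Pons (2003). Takeishi (2023) treats a smoothed estimator using Glivenko–Cantelli classes and an estimated cumulative hazard, and observes that the original proof assumes identifiability implicitly. Deng et al. (2022) study the limit distribution of the unsmoothed maximum partial likelihood estimator.

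Our argument combines older ideas. Deriving consistency from compactness and an information inequality goes back to Wald (1949); for partial likelihood see Wong (1986). Reid & Crépeau (1985) view Cox's estimator as a functional of the empirical distribution. Limits of integrals in which both measure and integrand vary are treated by Billingsley (1968, Theorem 5.5) and, with applications to sieves, by Feinberg et al. (2022). Concavity is used to control regression coefficients by Andersen & Gill (1982) and Hjort & Pollard (2011). Our contribution is to apply these ideas to the change-plane partial likelihood through one continuity lemma, in which a tail bound valid for every distribution controls the small risk sets.

## 2. METHODOLOGY

### 2·1. *Overview*

For a distribution $Q$ of $(R,T,\delta)$ and a bounded Borel function $g$ of the covariates, put
$$
F_Q(t,g)=E_Q\{1(T\ge t)e^{g(R)}\},\qquad
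\ell(Q,g)=E_Q\big[\delta\{g(R)-\log F_Q(T,g)\}\big].\tag{1}
$$
The normalized log partial likelihood is $L_n(\beta,\phi)=\ell(\mathbb P_n,\eta_{\beta,\phi})$, which is at most $\log n$. Its profile over a set $B\subset\mathbb R^d$ is $M_n(\phi)=\sup_{\beta\in B}L_n(\beta,\phi)$.

DEFINITION 1. *Given a possibly data-dependent sieve $\Omega_n\subset\mathbb S^p$, let*
$$
\tilde\gamma(\omega)=\arg\max_{\gamma\in[a,b]}M_n(\omega,\gamma),\qquad
\hat\omega_n=\arg\max_{\omega\in\Omega_n}M_n\{\omega,\tilde\gamma(\omega)\}.
$$
*The sieve estimator is $\hat\phi_n=\{\hat\omega_n,\tilde\gamma(\hat\omega_n)\}$.*

The maxima are attained because $M_n$ takes finitely many values. Ties may be broken by any measurable rule. Let $\Theta_2$ be a compact subset of $\mathbb S^p\times[a,b]$, possibly the whole set, that contains $\phi_0$ and all values of $\hat\phi_n$.

### 2·2. *Planes that the data cannot distinguish*

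Let $\Lambda_0(t)=\int_0^t\lambda_0(u)\,du$ and $t_0=\sup\{t:\Lambda_0(t)=0\}$. Then $T^\circ>t_0$ almost surely; in most applications $t_0=0$. Call a function $h$ *flat* if $h(R)$ is almost surely constant on $\{T>t_0\}$, and let
$$
\mathcal E=\{\phi\in\Theta_2:\ \eta_{\beta,\phi}-\eta_0\text{ is flat for some }\beta\in B\}.
$$

Every plane in $\mathcal E$ can generate $P$. Indeed, suppose that $\eta_{\beta,\phi}-\eta_0=c$ almost surely on $\{T>t_0\}$. Use $(\beta,\phi)$ with baseline hazard $e^{-c}\lambda_0$, keeping the law of $(R,C)$. For almost every value of $R$, either the hazard is unchanged, or $C\le t_0$ almost surely and both models give $(T,\delta)=(C,0)$.

We call the plane *identifiable* if no $(\beta,\phi)\in B\times\Theta_2$ with $\phi\ne\phi_0$ generates $P$, whatever the baseline hazard. This is weaker than identifiability of the whole parameter, and by the previous paragraph it implies $\mathcal E=\{\phi_0\}$.

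## 3. CONSISTENCY

We use three conditions.

*Condition* 1. The set $B$ contains $\beta_0$, and either (a) $B$ is compact, or (b) $B=\mathbb R^d$ and for each $\phi\in\Theta_2$ there is an $n$ for which $L_n(\cdot,\phi)$ has exactly one maximizer with positive probability.

*Condition* 2. Every hyperplane has probability zero under the law of $X$.

*Condition* 3. The vector $(Z,U)$ takes values in a compact set.

All three are part of the setting of Wei & Kosorok (2018). They take the profiled coefficient to be a uniquely defined maximizer in their § 2·1 and a member of a compact set in their Appendix; Condition 1 accepts either description. Condition 2 is the continuity of $X$ in their Condition 3, in the sense in which their proof uses it. Condition 3 is their Condition 5. We do not need their bounds on the density of $\omega_0^{\rm T}X$, their Condition 4 on censoring, or independence of $X$ and $(Z,U)$.

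DEFINITION 2. *The sieve is dense in direction if there exist $\omega_n\in\Omega_n$ with $\omega_n\to\omega_0$ in probability.*

A sieve that is dense in the sense of Wei & Kosorok (2018) has this property; they also require that $\tilde\gamma(\omega_n)\to\gamma_0$.

THEOREM 1 (Consistency of the sieve estimator). *Suppose that Conditions* 1–3 *hold and that the sieve is dense in direction. Then the distance from $\hat\phi_n$ to $\mathcal E$ tends to zero in probability, and almost surely if $\omega_n\to\omega_0$ almost surely. In particular, if the plane is identifiable, then $\{\hat\omega_n,\tilde\gamma(\hat\omega_n)\}$ is consistent for $(\omega_0,\gamma_0)$.*

The Appendix contains the proof. The last assertion gives Theorem 1 of Wei & Kosorok (2018), with the model identifiability invoked on their p. 902 written into the statement. Section 4 shows that their theorem is false without it. The following corollary, which is not needed for Theorem 1, gives conditions that can be checked directly.

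COROLLARY 1 (Consistency up to sign). *In addition to the hypotheses of Theorem* 1, *suppose that $X$ is independent of $(Z,U)$, that $\mathrm{pr}(C>t_0\mid R)>0$ almost surely, that $\mathrm{pr}(\beta_{02}+\beta_{03}^{\rm T}Z\ne0)>0$, and that the true plane meets the interior of the support of $X$. Then $\min(\|\hat\phi_n-\phi_0\|,\|\hat\phi_n+\phi_0\|)\to0$ in probability. If $-\phi_0\notin\Theta_2$, then $\hat\phi_n$ is consistent.*

*Proof.* It suffices to show that $\mathcal E\subset\{\phi_0,-\phi_0\}$. Let $\eta_{\beta,\phi}-\eta_0$ be flat. Since $\mathrm{pr}(T>t_0\mid R)>0$, this difference is almost surely constant. By Fubini's theorem there is a point $(z,u)$ with $\beta_{02}+\beta_{03}^{\rm T}z\neq0$ for which $(\eta_{\beta,\phi}-\eta_0)(X,z,u)$ is almost surely constant.

If $\phi\ne\pm\phi_0$, the two planes differ. Some open ball centred on the true plane then lies in the support of $X$ and misses the plane $\phi$. On this ball $\eta_{\beta,\phi}(\cdot,z,u)$ is constant, while $\eta_0(\cdot,z,u)$ takes two different values, each with positive probability. This is a contradiction. □

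## 4. EXAMPLES

Both examples satisfy Conditions 2–5 of Wei & Kosorok (2018). In both, $Z$ and $U$ are absent, $C=1$, $[a,b]=[-1,1]$ and $B=[-2,2]$. The first coordinate vector is denoted by $e_1$.

*Example* 1. Let $X$ be standard normal. The parameters $(\beta_2,\omega,\gamma,\lambda)=(1,e_1,0,1)$ and $(-1,-e_1,0,e)$ give the same law $P$. Apply Corollary 1 to the first parameter with the sieve $\{e_1\}$ and $\Theta_2=\{e_1\}\times[-1,1]$, and likewise to the second with $-e_1$. This gives $\tilde\gamma(\pm e_1)\to0$ in probability. Hence $\Omega_n=\{e_1,-e_1\}$ is dense, in the original sense, for both parameters. The resulting estimator has the same distribution under both, so it cannot be consistent for both.

*Example* 2. Fixing the sign is not always enough. Let $X=(X_1,\xi X_1)$, where $X_1$ and $\xi$ are independent and uniform on $(-2,2)$ and $(-1,1)$, respectively. Then $X$ has a density, and $e_1^{\rm T}X$ has density $1/4$ on $[a,b]$. Yet every plane with $\gamma=0$ and $\omega_1>|\omega_2|$ produces the same two subgroups as $(e_1,0)$.

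## 5. FUTURE WORK

The argument gives no rate of convergence, and Condition 2 excludes discrete components of $X$. We have also not treated unbounded coefficients when the uniqueness in Condition 1(b) fails, as it does if a candidate plane leaves the whole population on one side. These cases lie outside the theorem reproved here, and it would be interesting to know whether they admit equally short proofs.

## APPENDIX

### *Preliminaries*

We quote two classical facts about distributions on a closed subset of Euclidean space (Dudley, 2002, Theorems 11.4.1 and 11.7.2). Varadarajan's theorem says that $\mathbb P_n\to P$ weakly, almost surely. Skorokhod's theorem says that if $Q_n\to P$ weakly, then some probability space carries $W_n^*\sim Q_n$ and $W^*\sim P$ with $W_n^*\to W^*$ almost surely.

Given $R$, the subdensity of an observed failure at $t$ is $e^{\eta_0(R)}\lambda_0(t)\,\mathrm{pr}(T\ge t\mid R)$, by Assumptions 1 and 2. Hence, for Borel $f\ge0$,
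$$
E\{\delta f(R,T)\}=\int_0^\infty E\{1(T\ge t)e^{\eta_0(R)}f(R,t)\}\,d\Lambda_0(t).\tag{A1}
$$

For any $Q$, the function $G(t)=Q(T\ge t)$ satisfies $Q\{G(T)\le u\}\le u$ for $u\in[0,1]$, as any $p$-value does. If $|g|\le K$, then $e^{-K}G(t)\le F_Q(t,g)\le e^KG(t)$. Therefore
$$
Q\{|g(R)-\log F_Q(T,g)|>2K+x\}\le e^{-x}\qquad(x\ge0).\tag{A2}
$$
In particular, $F_Q(T,g)>0$ almost surely under $Q$, and $\ell(Q,g)$ is finite.

Write $g_n\Rightarrow g$ if these Borel functions are uniformly bounded and, for almost every value $r$ of $R$, we have $g_n(r_n)\to g(r)$ whenever $r_n\to r$. Conditions 2 and 3 give
$$
(\beta_n,\phi_n)\to(\beta,\phi)\quad\text{implies}\quad\eta_{\beta_n,\phi_n}\Rightarrow\eta_{\beta,\phi},\tag{A3}
$$
because $1(\omega_n^{\rm T}x_n\ge\gamma_n)$ eventually equals $1(\omega^{\rm T}x\ge\gamma)$ when $x_n\to x$ and $\omega^{\rm T}x\ne\gamma$.

LEMMA A1. *If $Q_n\to P$ weakly and $g_n\Rightarrow g$, then $\ell(Q_n,g_n)\to\ell(P,g)$.*

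*Proof.* Take Skorokhod versions $(R_n^*,T_n^*,\delta_n^*)\to(R^*,T^*,\delta^*)$, so that $g_n(R_n^*)\to g(R^*)$ almost surely. If $t_n\to t$ and $t$ is not an atom of the law of $T$, bounded convergence gives
$$
F_{Q_n}(t_n,g_n)=E\{1(T_n^*\ge t_n)e^{g_n(R_n^*)}\}\to F_P(t,g).
$$
There are only countably many atoms, so by (A1) the time $T^*$ almost surely avoids them when $\delta^*=1$. Thus, almost surely,
$$
\delta_n^*\{g_n(R_n^*)-\log F_{Q_n}(T_n^*,g_n)\}\to\delta^*\{g(R^*)-\log F_P(T^*,g)\}.
$$
By (A2) these variables are uniformly integrable, so their expectations converge. □

LEMMA A2. *If $g$ is bounded and $\ell(P,g)\ge\ell(P,\eta_0)$, then $h=g-\eta_0$ is flat.*

*Proof.* Let $\rho(t)=F_P(t,g)/F_P(t,\eta_0)$, with $0/0=1$, and let $\zeta=e^{h(R)}/\rho(T)$. By (A1),
$$
E(\delta\zeta)=\int\frac{F_P(t,g)}{\rho(t)}\,d\Lambda_0(t)=\int F_P(t,\eta_0)\,d\Lambda_0(t)=E(\delta).
$$
Consequently
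$$
0\ge\ell(P,\eta_0)-\ell(P,g)=-E(\delta\log\zeta)=E\{\delta(\zeta-1-\log\zeta)\}.
$$
Since $x-1-\log x>0$ for $x\ne1$, we have $\zeta=1$ almost surely on $\{\delta=1\}$.

Now apply (A1) to $f(r,t)=1\{h(r)\ne\log\rho(t)\}$. For $\Lambda_0$-almost every $t$, it shows that $h(R)$ is almost surely constant on $\{T\ge t\}$. These events are nested, so one constant serves for all such $t$. By the definition of $t_0$, a sequence of such $t$ decreases to $t_0$. Hence $h$ is flat. □

### *Proof of Theorem* 1

Suppose first that $\omega_n\to\omega_0$ almost surely. Fix a realization for which $\omega_n\to\omega_0$ and $\mathbb P_n\to P$ weakly. By compactness of $\Theta_2$, it suffices to show that every limit point $\phi$ of $\hat\phi_n$ lies in $\mathcal E$. Pass to a subsequence along which $\hat\phi_n\to\phi$.

Choose $\hat\beta_n\in B$ with $L_n(\hat\beta_n,\hat\phi_n)\ge M_n(\hat\phi_n)-1/n$. Definition 1, (A3) and Lemma A1 give
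$$
L_n(\hat\beta_n,\hat\phi_n)\ \ge\ L_n\{\beta_0,(\omega_n,\gamma_0)\}-1/n\ \to\ \ell(P,\eta_0).\tag{A4}
$$
If $\hat\beta_n\to\beta\in B$ along a further subsequence, then the left-hand side of (A4) tends to $\ell(P,\eta_{\beta,\phi})$, again by Lemma A1. Lemma A2 then gives $\phi\in\mathcal E$. This settles the case of Condition 1(a).

Under Condition 1(b) it remains to exclude $\|\hat\beta_n\|\to\infty$. In that case put $s_n=1/\|\hat\beta_n\|$, and pass to a subsequence along which $s_n\le1$ and $s_n\hat\beta_n$ tends to a unit vector $\kappa$. The score is linear in $\beta$, so (A3) gives
$$
g_n=s_n\eta_{\hat\beta_n,\hat\phi_n}+(1-s_n)\eta_0\ \Rightarrow\ \eta_{\kappa,\phi}+\eta_0 .
$$
The map $g\mapsto\ell(\mathbb P_n,g)$ is concave, by Hölder's inequality, and hence
$$
\ell(\mathbb P_n,g_n)\ge s_nL_n(\hat\beta_n,\hat\phi_n)+(1-s_n)L_n(\beta_0,\phi_0).
$$
By (A4) and Lemma A1, $\ell(P,\eta_{\kappa,\phi}+\eta_0)\ge\ell(P,\eta_0)$, so $\eta_{\kappa,\phi}$ is flat by Lemma A2.

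This last conclusion is a property of $P$ and the fixed pair $(\kappa,\phi)$. In a sample of any size $m$ from $P$, almost surely only subjects with $T>t_0$ enter the partial likelihood, and adding a common constant to their scores leaves it unchanged. Thus, almost surely, $L_m(\beta+\kappa,\phi)=L_m(\beta,\phi)$ for all $\beta$. This contradicts the uniqueness in Condition 1(b).

Finally, if $\omega_n\to\omega_0$ only in probability, every subsequence has a further subsequence along which the convergence is almost sure. The argument above applies along it, so the distance from $\hat\phi_n$ to $\mathcal E$ tends to zero in probability. If the plane is identifiable, then $\mathcal E=\{\phi_0\}$ by § 2·2. □

## REFERENCES

ANDERSEN, P. K. & GILL, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10**, 1100–20.

BILLINGSLEY, P. (1968). *Convergence of Probability Measures*. New York: Wiley.

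DENG, Y., CAI, J. & ZENG, D. (2022). Maximum likelihood estimation for Cox proportional hazards model with a change hyperplane. *Statist. Sinica* **32**, 983–1006.

DUDLEY, R. M. (2002). *Real Analysis and Probability*. Cambridge: Cambridge University Press.

FEINBERG, E. A., KASYANOV, P. O. & ROYSET, J. O. (2022). Epi-convergence of expectation functions under varying measures and integrands. *arXiv*: 2208.03805.

HJORT, N. L. & POLLARD, D. (2011). Asymptotics for minimisers of convex processes. *arXiv*: 1107.3806.

PONS, O. (2003). Estimation in a Cox regression model with a change-point according to a threshold in a covariate. *Ann. Statist.* **31**, 442–63.

REID, N. & CRÉPEAU, H. (1985). Influence functions for proportional hazards regression. *Biometrika* **72**, 1–9.

TAKEISHI, S. (2023). Asymptotic properties of the maximum smoothed partial likelihood estimator in the change-plane Cox model. *arXiv*: 2109.14474.

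WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20**, 595–601.

WEI, S. & KOSOROK, M. R. (2018). The change-plane Cox model. *Biometrika* **105**, 891–903.

WONG, W. H. (1986). Theory of partial likelihood. *Ann. Statist.* **14**, 88–123.
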